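\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{prob}{Problem $(\mathcal{C}_{\theta})$}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf A short proof of uniqueness and stability of the penalty
parameter in inverse stochastic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit Nakano's well-posedness theorem for the problem of recovering the weight of a
quadratic control penalty from an optimal control of a diffusion. Under first-order smoothness
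and standard growth conditions, and for a control that is nonzero and interior to the control
set on a set of positive $dt\times d\Pb$-measure, we prove that the weight is unique and is
stable under $L^2$-convergence of optimal controls. The proof compares each optimal control
with two rescalings of the observed one. It uses one Gronwall estimate, and no maximum
principle, backward equation or Riccati equation. The one argument gives uniqueness and
stability in both the nonlinear and the linear quadratic case. Nakano's two stability theorems
follow as stated. His two uniqueness theorems follow after corrections to their hypotheses,
without which we show that they are false.
\end{abstract}

\section{Introduction}\label{sec:1}

In {\it inverse optimal control} one observes an optimal control and asks which cost it
minimizes. The question goes back to Kalman \cite{kal} for linear quadratic models. Ng and
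Russell \cite{ng-rus} describe by linear inequalities the rewards that make a policy of a
Markov decision process optimal, and many authors, for example Jin et al.~\cite{jin}, recover
cost weights from first-order optimality conditions. For controlled diffusions on a finite
horizon, Nakano \cite{nak} considers the criterion
\[
 \E\left[g(X(T))+\int_0^T\left(f(t,X(t))+\theta|u(t)|^2\right)dt\right],
\]
in which only $\theta>0$ is unknown. His main result is that, under regularity and
nondegeneracy conditions, an optimal control determines $\theta$ ({\it uniqueness}) and does
so continuously ({\it stability}). His later papers \cite{nak2,nak3} develop existence and
duality results for larger classes of unknown costs.

The only earlier proof of this result that we know is the original one, which has four parts.
Uniqueness for compact control sets \cite[Theorem 3.3]{nak} is derived from the second-order
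stochastic maximum principle (see Yong and Zhou \cite[Chapter 3]{yon-zho}). Stability
\cite[Theorem 3.5]{nak} requires, in addition, convergence of the solutions of both adjoint
backward equations. Linear quadratic problems fall outside these theorems and are treated by
two further arguments based on the Riccati equation \cite[Theorems 3.7 and 3.8]{nak}.

Our first aim is to replace the four parts by one elementary argument. Write the criterion as
$A[u]+\theta\|u\|^2$. If $u_n$ is optimal for $\theta_n$, then every control $v$ satisfies
\begin{equation}\label{eq:comp}
 \theta_n\left(\|v\|^2-\|u_n\|^2\right)\ge A[u_n]-A[v].
\end{equation}
A competitor of larger norm thus bounds $\theta_n$ from below, and one of smaller norm bounds it
from above. When $u_n\to u^*$, we take for $v$ the control $u^*$ multiplied by $1\pm\eps$ on a
suitable set, and the two bounds meet as $\eps\to0$. All we need to know about $A$ is that it
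is continuous at $u^*$ and has a derivative there in one direction. Both facts come from the
same Gronwall estimate. Nothing is differentiated at $u_n$, which is why no convergence of
adjoint processes has to be proved.

The ingredients are classical. Inequality \eqref{eq:comp} is of the kind used in
\cite{ng-rus}, and is standard for penalized functionals; see, e.g., Fornasier, Klemenc and
Scagliotti \cite[(2.2)]{for}. Differentiating the cost by means of the linearized state
equation is the first step of the convex perturbation method; see Bensoussan \cite{ben}. The
squeeze between two difference quotients is the familiar device for showing that derivatives of
convergent convex functions converge. What we add is the observation that these suffice for
the whole theorem, and a choice of direction that requires neither convexity of the control set
nor bounds on derivatives in $u$.

Our second aim is to settle the hypotheses. We assume one derivative in $x$ with the usual
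continuity and growth conditions, differentiability of the dynamics in $u$, and that $u^*$ is
nonzero and interior on a set of positive $dt\times d\Pb$-measure. This is less than either
stability theorem of \cite{nak} assumes. The two uniqueness theorems, however, are false when
read literally, and we prove them in corrected form. Both impose nondegeneracy at a single
time, although optimality is unaffected by the value of a control at a single time. The first
also omits differentiability in $u$, which its proof uses. We give a counterexample for each
point. All references to statements in \cite{nak} are to its arXiv version.

Section \ref{sec:2} fixes the setting. Section \ref{sec:3} contains the counterexamples, the
theorem and its proof, and the deduction of the results of \cite{nak}. Section \ref{sec:4} is
a brief conclusion.

\section{Problem formulation}\label{sec:2}

We work in the setting of \cite{nak}. Fix $T>0$, an $m$-dimensional Brownian motion $W$ on a
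complete probability space $(\Omega,\mathcal{F},\Pb)$, and an $\R^d$-valued random variable
$X_0$ independent of $W$. The filtration is the augmented one generated by $W$ and $X_0$. We
write $|\cdot|$ for the Euclidean norm of a vector or an array, and for a process $Y$ we put
\[
 \|Y\|^2=\E\int_0^T|Y(t)|^2dt,\qquad \|Y\|_*^2=\sup_{0\le t\le T}\E|Y(t)|^2.
\]
The measure on $[0,T]\times\Omega$ is always $dt\times d\Pb$.

Let $U\subset\R^k$ be closed and nonempty, and let $\mathcal{U}$ consist of the progressively
measurable $U$-valued processes $u$ with $\|u\|<\infty$. (A measurable adapted control agrees
almost everywhere with a progressively measurable one.) Let $b,\sigma,f,g$ be Borel functions.
To treat drift and diffusion together, put $c=(b,\sigma)$, with values in
$\R^{d\times(1+m)}$, and $Z(t)=(t,W(t))$. The state $X^u$ associated with $u\in\mathcal{U}$
solves
\begin{equation}\label{eq:state}
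 dX^u(t)=c(t,X^u(t),u(t))\,dZ(t),\qquad X^u(0)=X_0.
\end{equation}
We abbreviate the process $c(t,Y(t),v(t))$ to $c(Y,v)$, and likewise for $D_xc$. Set
\[
 \Psi[Y]=\E\left[g(Y(T))+\int_0^Tf(t,Y(t))\,dt\right],\qquad A[u]=\Psi[X^u].
\]
\begin{prob}
Minimize $J_\theta[u]=A[u]+\theta\|u\|^2$ over $u\in\mathcal{U}$.
\end{prob}
The inverse problem is to find $\theta>0$ from a solution $u^*$ of $(\mathcal{C}_\theta)$, all
other data being known.

We use two basic facts of It\^o calculus. First, by the Cauchy--Schwarz inequality and the
It\^o isometry, a progressively measurable $\alpha$ with $\|\alpha\|<\infty$ satisfies
\begin{equation}\label{eq:iso}
 \E\left|\int_0^t\alpha\,dZ\right|^2\le 2(T+1)\,\E\int_0^t|\alpha(s)|^2ds.
\end{equation}
Second, suppose that $\beta(t,\omega,x)$ is progressively measurable for each $x$, is Lipschitz
in $x$ uniformly in $(t,\omega)$, and satisfies $\|\beta(\cdot,\cdot,0)\|<\infty$. Then
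$dY=\beta(t,\omega,Y)\,dZ$ has a unique continuous adapted solution for each square integrable
initial value, and $\|Y\|_*<\infty$. This is It\^o's existence theorem; see Krylov
\cite[Chapter 2, Section 5]{kry}.

\section{Well-posedness}\label{sec:3}

Put $O=\mathrm{int}(U)\setminus\{0\}$. We call $u^*\in\mathcal{U}$ {\it nondegenerate} if
\begin{equation}\label{eq:nd}
 \{(t,\omega):u^*(t,\omega)\in O\}\ \text{ has positive measure}.
\end{equation}
The stability theorems of \cite{nak} assume \eqref{eq:nd}. The uniqueness theorems there
assume only that
\begin{equation}\label{eq:nd0}
 \Pb(u^*(t_0)\in O)>0\ \text{ for some } t_0\in[0,T].
\end{equation}
We begin with two examples, both with $d=k=m=1$ and $X_0=0$, which show what has to be
corrected.

\begin{ex}\label{ex:time}
Let $b$, $\sigma$, $f$ and $g$ vanish, so that $J_\theta[u]=\theta\|u\|^2$. The control equal
to $1/2$ at one time $t_0$ and to $0$ at all other times satisfies \eqref{eq:nd0} and is
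optimal for every $\theta>0$. With $U=[-1,1]$ this contradicts the literal statement of
\cite[Theorem 3.3]{nak}, and with $U=\R$ that of \cite[Theorem 3.7]{nak}.
\end{ex}

\begin{ex}\label{ex:kink}
Let $U=[-1,1]$, $b(t,x,u)=|u-1/2|$, $\sigma=f=0$ and $g(x)=x$. Since
$u^2\ge 1/4+(u-1/2)$,
\[
 J_\theta[u]=\E\int_0^T\left(|u-\tfrac12|+\theta u^2\right)dt
 \ge\frac{\theta T}{4}+(1-\theta)\,\E\int_0^T|u-\tfrac12|\,dt.
\]
Hence the nondegenerate control $u^*\equiv1/2$ is optimal for every $\theta\in(0,1]$. These
data satisfy the hypotheses of \cite[Theorem 3.3]{nak}, but $b$ is not differentiable in $u$.
\end{ex}

We therefore use \eqref{eq:nd}, together with the following conditions.

\begin{assum}\label{assum}
There is a constant $L$ such that the following hold for every $t\in[0,T]$.
\begin{enumerate}[\rm (i)]
\item $\E|X_0|^2<\infty$.
\item The function $c$ is differentiable in $x$, both $c$ and $D_xc$ are continuous in
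 $(x,u)\in\R^d\times U$, and
 \[
  |D_xc(t,x,u)|\le L,\qquad |c(t,0,u)|\le L(1+|u|).
 \]
\item The functions $f$ and $g$ are differentiable in $x$, and
 \[
  |f(t,0)|\le L,\qquad |D_xf(t,x)|+|D_xg(x)|\le L(1+|x|).
 \]
\item For every $x$, the function $c(t,x,\cdot)$ is differentiable on $\mathrm{int}(U)$.
\end{enumerate}
\end{assum}

Under these conditions \eqref{eq:state} has a unique solution, $\|X^u\|_*<\infty$, and $A[u]$
is finite. The only estimate we need says that a process which nearly solves the state equation
has nearly the right cost.

\begin{lem}\label{lem}
Let Assumption $\ref{assum}$ hold. Let $v\in\mathcal{U}$, and let
$Y(t)=X_0+\int_0^t\alpha\,dZ$ with $\alpha$ progressively measurable and $\|\alpha\|<\infty$.
Put $\delta=\|c(Y,v)-\alpha\|$. Then
\[
 |A[v]-\Psi[Y]|\le C(1+\|Y\|_*+\delta)\,\delta,
\]
where $C$ depends only on $L$ and $T$.
\end{lem}
\begin{proof}
The difference $\Delta=X^v-Y$ is the integral of $c(X^v,v)-\alpha$ against $Z$, and
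$|c(X^v,v)-\alpha|\le L|\Delta|+|c(Y,v)-\alpha|$. By \eqref{eq:iso},
\[
 \E|\Delta(t)|^2\le4(T+1)\left(L^2\int_0^t\E|\Delta(s)|^2ds+\delta^2\right),
\]
so $\|\Delta\|_*\le C\delta$ by Gronwall's lemma. The mean value theorem gives
$|g(y+z)-g(y)|\le L(1+|y|+|z|)|z|$, and the same for $f(t,\cdot)$. Take $y=Y$ and $z=\Delta$,
and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{thm}\label{thm}
Let Assumption $\ref{assum}$ hold, and let $u^*\in\mathcal{U}$ be nondegenerate and optimal
for $(\mathcal{C}_{\theta^*})$, where $\theta^*>0$.
\begin{enumerate}[\rm (a)]
\item If $u^*$ is also optimal for $(\mathcal{C}_{\theta})$, where $\theta>0$, then
 $\theta=\theta^*$.
\item If $u_n\in\mathcal{U}$ is optimal for $(\mathcal{C}_{\theta_n})$, where $\theta_n>0$,
 and $\|u_n-u^*\|\to0$, then $\theta_n\to\theta^*$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (a) is part (b) for a constant sequence, so we prove (b). Write $X^*=X^{u^*}$.

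Step (i). We show that $A[u_n]\to A[u^*]$. By continuity in $u$, the function
$|c(X^*,u_n)-c(X^*,u^*)|^2$ tends to $0$ in measure. It is bounded by a constant multiple of
$1+|X^*|^2+|u^*|^2+|u_n|^2$, which is uniformly integrable because $u_n$ converges in $L^2$.
Hence $\|c(X^*,u_n)-c(X^*,u^*)\|\to0$. Now apply Lemma \ref{lem} with $Y=X^*$ and $v=u_n$.

Step (ii). We construct the competitors. At a point $(t,\omega)$ where $u^*\in O$, the function
$\psi(\eps)=c(t,X^*,(1+\eps)u^*)$ is defined near $0$ and differentiable at $0$. So, for some
integer $N\ge1$ depending on the point,
\begin{equation}\label{eq:G}
 (1+\eps)u^*\in U\quad\text{and}\quad|\psi(\eps)-\psi(0)|\le N|\eps|
 \qquad\text{whenever }|\eps|<1/N.
\end{equation}
Let $G_N$ be the set of points where $u^*\in O$ and \eqref{eq:G} holds. It is progressively
measurable: since $U$ is closed and $c$ is continuous in $u$, it suffices to check \eqref{eq:G}
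for rational $\eps$. The sets $G_N$ cover $\{u^*\in O\}$, so by \eqref{eq:nd} we can fix $N$
such that $G_N$ has positive measure. Put
\[
 h=1_{G_N}u^*,\qquad u^\eps=u^*+\eps h,\qquad 0<|\eps|<1/N.
\]
Then $u^\eps\in\mathcal{U}$, $\|h\|>0$, and
\begin{equation}\label{eq:norm}
 \|u^\eps\|^2-\|u^*\|^2=(2\eps+\eps^2)\|h\|^2.
\end{equation}
Moreover, the quotients $\gamma^\eps=(c(X^*,u^\eps)-c(X^*,u^*))/\eps$ are bounded by $N$. As
$\eps\to0$ they converge pointwise to the process $\gamma$ equal to $\psi'(0)$ on $G_N$ and to
$0$ elsewhere.

Step (iii). We show that there is $a\in\R$ with
\begin{equation}\label{eq:der}
 A[u^\eps]=A[u^*]+a\eps+o(|\eps|),\qquad\eps\to0.
\end{equation}
Let $\xi$ solve the linear equation
\[
 d\xi=\left(D_xc(X^*,u^*)\xi+\gamma\right)dZ,\qquad\xi(0)=0,
\]
where $D_xc\,\xi=\sum_i\xi_i\,\partial_{x_i}c$. Since $D_xc$ and $\gamma$ are bounded,
$\|\xi\|_*<\infty$. We apply Lemma \ref{lem} with $v=u^\eps$ and $Y=X^*+\eps\xi$, so that
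$\alpha=c(X^*,u^*)+\eps(D_xc(X^*,u^*)\xi+\gamma)$ and
\[
 \frac{c(Y,u^\eps)-\alpha}{\eps}
 =\int_0^1\left(D_xc(X^*+s\eps\xi,u^\eps)-D_xc(X^*,u^*)\right)\xi\,ds+\gamma^\eps-\gamma.
\]
The right-hand side tends to $0$ pointwise and is bounded by $2L|\xi|+2N$. Thus
$\delta=o(|\eps|)$ by dominated convergence, and the lemma gives
$A[u^\eps]=\Psi[X^*+\eps\xi]+o(|\eps|)$. The difference quotients of $f$ and $g$ along
$X^*+\eps\xi$ are bounded by $L(1+|X^*|+|\xi|)|\xi|$. So we may differentiate
$\Psi[X^*+\eps\xi]$ under the integral signs, and \eqref{eq:der} holds with
\[
 a=\E\left[D_xg(X^*(T))\cdot\xi(T)+\int_0^TD_xf(t,X^*(t))\cdot\xi(t)\,dt\right].
\]

Step (iv). Fix $\eps$. The optimality of $u_n$ gives
\[
 \theta_n\left(\|u^\eps\|^2-\|u_n\|^2\right)\ge A[u_n]-A[u^\eps].
\]
By \eqref{eq:norm}, the bracket converges to $(2\eps+\eps^2)\|h\|^2$, which is nonzero and has
the sign of $\eps$. Divide by the bracket and let $n\to\infty$, using Step (i). Doing this for
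both signs, we obtain, for $0<\eps<1/N$,
\[
 \frac{A[u^*]-A[u^{\eps}]}{(2\eps+\eps^2)\|h\|^2}
 \le\liminf_{n\to\infty}\theta_n\le\limsup_{n\to\infty}\theta_n
 \le\frac{A[u^{-\eps}]-A[u^*]}{(2\eps-\eps^2)\|h\|^2}.
\]
By \eqref{eq:der}, both outer terms tend to $\lambda=-a/(2\|h\|^2)$ as $\eps\downarrow0$. Hence
$\theta_n\to\lambda$. The number $\lambda$ was constructed from $u^*$ without reference to the
sequence. The same conclusion therefore applies to the constant sequence $(u^*,\theta^*)$, and
gives $\lambda=\theta^*$.
\end{proof}

We now deduce the four theorems of \cite{nak}, starting with compact control sets. In
\cite[Assumption 3.2]{nak}, $X_0$ is constant, the functions $b,\sigma,f,g$ are bounded at
$x=0$, and they and their $x$-gradients are Lipschitz in $x$ and uniformly continuous in $u$,
all uniformly in the remaining variables. This gives Assumption \ref{assum} (i)--(iii). In
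\cite[Assumption 3.4]{nak}, $b$ and $\sigma$ are of class $C^1$ in $u$, which gives (iv). The
stability theorem \cite[Theorem 3.5]{nak} makes both assumptions, and requires $u^*$ and all
$u_n$ with $n$ large to lie in $O$ on a common set of positive measure. In particular
\eqref{eq:nd} holds, so that theorem is contained in Theorem \ref{thm} (b). We have not used
its condition that the $u_n$ lie in $O$, the compactness of $U$, the second derivatives in $x$,
or the bounds in \cite[Assumption 3.4]{nak}. Likewise, Theorem \ref{thm} (a) contains
\cite[Theorem 3.3]{nak} once \eqref{eq:nd0} is replaced by \eqref{eq:nd} and (iv) is added.
By Examples \ref{ex:time} and \ref{ex:kink}, neither correction can be omitted.

Next consider the linear quadratic case \cite[Assumption 3.6]{nak}. Here $\E|X_0|^2<\infty$,
$U=\R^k$, and
\[
 c(t,x,u)=\left(b_0(t)x+b_1(t)u,\ \sigma_0(t)\right),\quad
 f(t,x)=x^{\mathsf{T}}S(t)x,\quad g(x)=x^{\mathsf{T}}Rx,
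\]
with $b_0,b_1,\sigma_0,S$ continuous on $[0,T]$. Assumption \ref{assum} holds by inspection,
and \eqref{eq:nd} says that $\|u^*\|>0$. So Theorem \ref{thm} (b) contains
\cite[Theorem 3.8]{nak}, and Theorem \ref{thm} (a) contains \cite[Theorem 3.7]{nak} with
\eqref{eq:nd} in place of \eqref{eq:nd0}.

\begin{rem}
Condition \eqref{eq:nd} is exactly the form of \eqref{eq:nd0} that does not depend on the
version of the control: it holds if and only if every control equal to $u^*$ almost everywhere
satisfies \eqref{eq:nd0}. One direction is Fubini's theorem. For the other, if $\{u^*\in O\}$
is null, redefine $u^*$ there to be a fixed boundary point of $U$, or $0$ when $U=\R^k$.

Also, \eqref{eq:nd0} itself implies \eqref{eq:nd} if $u^*$ is continuous in probability at
$t_0$ from the right (with $t_0<T$) or from the left (with $t_0>0$). Indeed, $O$ is open, so
$\liminf\Pb(u^*(t)\in O)\ge\Pb(u^*(t_0)\in O)>0$ as $t\to t_0$ from that side. In particular,
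for the continuous feedback version of the linear quadratic optimal control, which is the one
used in \cite{nak}, we obtain \cite[Theorem 3.7]{nak} with its original hypothesis.
\end{rem}

\section{Conclusion}\label{sec:4}

Under Assumption \ref{assum}, a nondegenerate optimal control determines the penalty parameter,
namely $\theta^*=-a/(2\|h\|^2)$ in the notation of the proof, and the parameters of optimal
controls converging to it in $L^2$ converge to $\theta^*$. The dynamics enter only through
Step (i) and the expansion \eqref{eq:der}, and optimality only through the comparison
\eqref{eq:comp}. Under the same hypotheses, Theorem \ref{thm} (a) says that $\theta^*$ is the
only positive zero of $\theta\mapsto J_\theta[u^*]-\inf_{u\in\mathcal{U}}J_\theta[u]$, which is
the fact on which the numerical method of \cite[Section 4]{nak} rests.

\end{document}
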